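# Online Vertex Classification from Kernel Values Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Online kernel algorithms see a graph only through the Laplacian kernel values among the vertices that have arrived. Their known worst-case mistake bounds are polynomial in the number $n$ of vertices, even when one edge is cut. The known logarithmic bounds belong to algorithms that process the whole graph. We ask whether the kernel values are too little information, and show that they suffice. If $r-1$ vertices touch the cut, the label-signed kernel dominates, entry by entry, a hidden kernel of rank at most $r$. From this we derive a deterministic polynomial-time kernel algorithm that makes $\mathcal O(r^2\log n)$ mistakes on every unweighted graph, in every order, and predicts with at most $r^2$ support vectors. On a shuffled stream of $T$ vertices, kernel values suffice for $\mathcal O(r\log(eT/r))$ expected mistakes. This rate is optimal even for a learner that knows the graph.

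## 1 Introduction

In online vertex classification, the vertices of a graph arrive one at a time, and a learner predicts each label before seeing it. The usual assumption is that few edges join vertices with different labels. The number $\Phi$ of such edges is the cutsize. Online kernel learning (OKL) embeds the vertices by means of the graph Laplacian and then works with inner products between the points it has received. Yang and Li (2020) develop second-order algorithms in this framework, with a bound of order $r\log T$ in which $r$ is the rank of the learned points.

The Laplacian kernel has full rank, however, so a bound in terms of rank says little about it. Herbster, Lever and Pontil (2008) found a tree with one cut edge on which Laplacian interpolation makes $\Omega(\sqrt n)$ mistakes. They and later authors obtained logarithmic bounds by replacing the kernel with a spanning tree, a path or a different norm, all computed from the whole graph. This leaves a question about the kernel itself: *can any algorithm that sees only what OKL sees make logarithmically many mistakes on every graph?*

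**Contribution** We answer yes, with the size of the boundary between the classes in the role of the rank. Let $r\le 2\Phi+1$ be one more than the number of vertices that touch the cut.

- Every sample is classified with margin one by $r$ of its own points (Theorem 1).
- On shuffled streams, the protocol of Yang and Li's experiments, a kernel learner attains the optimal rate $r\log(eT/r)$ (Theorem 2).
- In adversarial order, a polynomial-time kernel learner makes $\mathcal O(r^2\log n)$ mistakes. The general form of this bound depends only on the cut and on resistances among the boundary vertices and the first vertex (Theorem 4).

The last result follows from a mistake bound for arbitrary kernels in terms of a quantity we call the *obtuse rank* (Theorem 3). That bound is tight up to logarithmic factors. For graphs in adversarial order, we do not close the gap between $r$ and $r^2$.

## 2 Related Work

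Among kernel algorithms, the graph Perceptron (Herbster and Pontil, 2006) has a bound proportional to the cutsize times the resistance diameter. Pounce (Herbster, 2008) improves this to $\mathcal O(\min_\delta[\mathcal N_G(\delta)+\Phi\delta])$, where $\mathcal N_G(\delta)$ sets of resistance diameter $\delta$ cover the graph. For $\Phi=1$, the worst cases of these bounds have order $n$ and $\sqrt n$. Second-order methods (Cesa-Bianchi et al., 2005; Gu et al., 2013; Yang and Li, 2020) pay the log-determinant of the kernel matrix. The kernel relaxation method of Zhou et al. (2023) has a regret bound polynomial in $n$.

Given the whole graph, one can achieve $\mathcal O(\Phi\log n)$ mistakes with a path embedding (Herbster et al., 2008). Interpolation with $p$-seminorms gives a logarithmic bound that is quadratic in $\Phi$ (Herbster and Lever, 2009). Random spanning trees replace $\Phi$ by the resistance-weighted cutsize (Cesa-Bianchi et al., 2013). The small cuts of one known graph have VC dimension $\mathcal O(\Phi)$ (Kleinberg, 2004), whereas we must handle all graphs consistent with the observed kernel values at once.

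We use several classical tools. The decomposition in Lemma 1 is the Markov property of the Green function (see Lyons and Peres, 2016). Theorem 2 counts labelings as in sample compression (Littlestone and Warmuth, 1986). Maass and Turán (1994) used cutting planes for online classification. Lemma 2 makes quantitative the fact that pairwise obtuse vectors in an open halfspace are linearly independent (Humphreys, 1972, §10.1). To our knowledge, the use of entrywise domination to remove the dependence on the rest of the graph is new, as is the obtuse-rank bound.

**Notation.** Matrices and vectors are bold, and $\mathbf A\ge0$ is meant entrywise. We write $\mathbf e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, $\Delta_k$ for the probability simplex in $\mathbb R^k$, and $\operatorname{conv}$ for the convex hull.

## 3 Problem Setting

Let $G$ be a connected graph on a set $V$ of $n$ vertices, with positive edge weights, Laplacian $\mathbf L$ and effective resistances $R(i,j)$. Fix labels $\mathbf y\in\{\pm1\}^V$. An edge is *cut* if its endpoints have different labels. Let $\Phi$ be the total weight of the cut edges and $\partial$ the set of their endpoints. Put

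$$r=|\partial|+1,\qquad \Gamma=4\Phi+1 .$$

Distinct vertices $v_1,\dots,v_T$ arrive in turn. At round $t$, a **kernel learner** receives the name of $v_t$ and the values $R(v_s,v_t)$ for $s<t$. It predicts a label and then receives $y_{v_t}$. It never sees an edge or a vertex that has not arrived. We write $M$ for the number of mistakes, and a score of zero counts as a mistake.

Call $o=v_1$ the root, and define

$$\mathbf Q=\mathbf L+\mathbf e_o\mathbf e_o^\top,\qquad \mathbf K=\mathbf Q^{-1}.$$

Since $\mathbf Q\mathbf 1=\mathbf e_o$, we have $K_{oj}=1$ for all $j$. If $\mathbf Q\mathbf f=\mathbf e_i-\mathbf e_j$, summing coordinates gives $f_o=0$, so $\mathbf L\mathbf f=\mathbf e_i-\mathbf e_j$. Hence

$$R(i,j)=K_{ii}+K_{jj}-2K_{ij},\qquad K_{ij}=1+\tfrac12\big(R(o,i)+R(o,j)-R(i,j)\big).$$

A kernel learner therefore knows exactly the entries of $\mathbf K$ on the arrived vertices. The first identity also holds for the customary kernels $\mathbf L^\dagger+c\mathbf 1\mathbf 1^\top$, so any of them can supply its input.

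Define the features $\boldsymbol\phi_v=\mathbf K^{1/2}\mathbf e_v$ and the signed features $\boldsymbol\psi_v=y_v\boldsymbol\phi_v$. The vector $\mathbf u=\mathbf K^{-1/2}\mathbf y$ satisfies

$$\mathbf u^\top\boldsymbol\psi_v=1\quad\text{for all }v,\qquad \|\mathbf u\|^2=\mathbf y^\top\mathbf Q\mathbf y=\Gamma. \tag{1}$$

Finally, let $B=\partial\cup\{o\}$ and $R_B=\max_{x\in B}R(o,x)$. Note that $|B|\le r$.

## 4 Boundary Structure of the Kernel

Let $\boldsymbol\Pi$ be the orthogonal projection onto the span of $\{\boldsymbol\phi_x:x\in B\}$, and put $\mathbf z_v=\boldsymbol\Pi\boldsymbol\psi_v$. The learner does not know $B$ and is not given these vectors. The next lemma compares them with what it does see.

**Lemma 1.** *Every $\mathbf z_v$ lies in $\operatorname{conv}\{\boldsymbol\psi_x:x\in B\}$. In particular, $\mathbf u^\top\mathbf z_v=1$ and $\|\mathbf z_v\|^2\le1+R_B$. Moreover,*

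$$\boldsymbol\psi_i^\top\boldsymbol\psi_j\ \ge\ \mathbf z_i^\top\mathbf z_j\qquad\text{for all } i,j\in V. \tag{2}$$

*Proof.* If $i\in B$, then $\mathbf z_i=\boldsymbol\psi_i$ and (2) is an equality. It remains to treat $I=V\setminus B$.

Write $\mathbf Q_{II}=\mathbf D-\mathbf A$, where $\mathbf D$ is the diagonal degree matrix and $\mathbf A\ge0$ is the weighted adjacency matrix on $I$. Since $\mathbf Q_{II}$ is positive definite, the largest eigenvalue of $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ is less than one. By Perron–Frobenius, this eigenvalue is the spectral radius. Thus

$$\mathbf N:=\mathbf Q_{II}^{-1}=\sum_{k\ge0}(\mathbf D^{-1}\mathbf A)^k\mathbf D^{-1}\ge0,\qquad \mathbf H:=-\mathbf N\mathbf Q_{IB}\ge0 .$$

An entry of $\mathbf N$ or $\mathbf H$ is positive only if its two indices are joined by a path whose edges all have an endpoint in $I$. No such edge is cut, so the two indices have the same label. The rows of $\mathbf Q$ indexed by $I$ sum to zero, which gives $\mathbf H\mathbf 1=\mathbf 1$.

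The rows indexed by $I$ in the identity $\mathbf Q\mathbf K=\mathbf I$ give

$$\mathbf K_{IB}=\mathbf H\mathbf K_{BB},\qquad \mathbf K_{II}=\mathbf N+\mathbf H\mathbf K_{BB}\mathbf H^\top .$$

The first equation says that $\boldsymbol\Pi\boldsymbol\phi_v=\sum_{x\in B}H_{vx}\boldsymbol\phi_x$ for $v\in I$. Multiplying by $y_v$ yields $\mathbf z_v=\sum_xH_{vx}\boldsymbol\psi_x$, a convex combination. The two stated consequences follow from (1) and $\|\boldsymbol\psi_x\|^2=1+R(o,x)$. For $i,j\in I$, the second equation gives

$$\boldsymbol\psi_i^\top\boldsymbol\psi_j-\mathbf z_i^\top\mathbf z_j=y_iy_jN_{ij}=N_{ij}\ge0. \qquad\square$$

By bilinearity, if $\mathbf g$ and $\mathbf g'$ are nonnegative combinations of signed features, then

$$\mathbf g^\top\mathbf g'\ge(\boldsymbol\Pi\mathbf g)^\top(\boldsymbol\Pi\mathbf g'). \tag{3}$$

So the $n-|B|$ directions outside the boundary span can only help a predictor with nonnegative coefficients.

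**Remark:** The weight vector $\mathbf w$ of the Perceptron has nonnegative coefficients. By (3), a mistake on $v$ implies $(\boldsymbol\Pi\mathbf w)^\top\mathbf z_v\le0$. Novikoff's argument, applied to the $\mathbf z_v$, then gives $M\le\Gamma(1+R_B)$. Thus the resistance diameter in the graph Perceptron bound can be replaced by $R_B$. This quantity can still have order $n$.

### 4.1 Sparse Representation

**Theorem 1.** *For every nonempty $S\subseteq V$ there are coefficients $\alpha_i\ge0$, $i\in S$, at most $r$ of them nonzero, such that $\sum_i\alpha_i\le\Gamma$ and*

$$y_v\sum_{i\in S}\alpha_iy_iK_{iv}\ge1\qquad\text{for all }v\in S .$$

**Remark:** The support vectors come from $S$, which need not contain any vertex near the cut.

*Proof.* Let $\mathbf p$ be the point of least norm in $\operatorname{conv}\{\mathbf z_v:v\in S\}$. Then $\mathbf p^\top\mathbf z_v\ge\|\mathbf p\|^2$ for all $v\in S$. Since $\mathbf u^\top\mathbf p=1$, we also have $\|\mathbf p\|^2\ge1/\Gamma$.

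The $\mathbf z_v$ lie in an affine space of dimension at most $r-1$. By Carathéodory's theorem, $\mathbf p=\sum_i\lambda_i\mathbf z_i$ is a convex combination of at most $r$ of them. Set $\alpha_i=\lambda_i/\|\mathbf p\|^2$. By (2),

$$\sum_i\alpha_i\boldsymbol\psi_i^\top\boldsymbol\psi_v\ge\frac{\mathbf p^\top\mathbf z_v}{\|\mathbf p\|^2}\ge1. \qquad\square$$

### 4.2 Shuffled Streams

**Theorem 2.** *Suppose that the learner knows $r$, and let $T\ge r$.*

*(a) If a fixed set of $T$ vertices arrives in uniformly random order, a kernel learner achieves $\mathbb E[M]\le10\,r\ln(eT/r)$.*

*(b) If the resistances among the $T$ vertices are given in advance, a learner achieves $M\le2r\log_2(eT/r)$ in every order, with no other knowledge of the graph.*

*Proof.* For $S\subseteq V$, define $\mathcal F(S)$ as the set of $\boldsymbol\sigma\in\{\pm1\}^S$ with the following property. For every nonempty $S'\subseteq S$, some linear combination $f$ of at most $r$ of the functions $v\mapsto K_{iv}$, $i\in S'$, satisfies $\sigma_vf(v)>0$ on $S'$.

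This family is determined by $\mathbf K_{SS}$. It contains the true labeling by Theorem 1. The restriction of any member to $S'$ belongs to $\mathcal F(S')$.

Let $s=|S|\ge r$. There are at most $(es/r)^r$ ways to choose $r$ support vectors. By Sauer's lemma, each choice produces at most $(es/r)^r$ strict sign patterns. Hence

$$|\mathcal F(S)|\le(es/r)^{2r}. \tag{4}$$

The Halving algorithm on $\mathcal F(\{v_1,\dots,v_T\})$ now gives (b).

If $\mathcal F(S)$ shatters a set of size $xr$ with $x\ge1$, then (4) applied to that set gives $2^x\le(ex)^2$. This forces $x<10$. So every $\mathcal F(S)$ has VC dimension less than $10r$.

We use the one-inclusion theorem of Haussler, Littlestone and Warmuth (1994). For a family $\mathcal F\subseteq\{\pm1\}^S$ of VC dimension $d$, it provides a rule that predicts $\sigma_i$ from the other coordinates of $\boldsymbol\sigma$. The rule depends only on $\mathcal F$, and for each $\boldsymbol\sigma\in\mathcal F$ it errs on at most $d$ indices $i$.

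At round $t\ge2$, apply this rule to $\mathcal F(S)$ with $S=\{v_2,\dots,v_t\}$. Given the root and the unordered set $S$, the vertex $v_t$ is uniform in $S$. The mistake probability is therefore at most $10r/(t-1)$. Summing over rounds gives

$$\mathbb E[M]\le1+r+10r\ln(T/r)\le10\,r\ln(eT/r). \qquad\square$$

We do not claim that these two learners are efficient. The learner in the next section is efficient, and it needs neither shuffling nor advance information.

## 5 Online Landmark Sampling

A learner that saw the $\mathbf z_v$ could run a cutting-plane method in dimension $r$. By (3), a kernel learner has only upper bounds on their inner products. Upper bounds can still certify that two vectors are obtuse, and a halfspace of $\mathbb R^r$ contains few pairwise obtuse vectors. We design an algorithm that turns every long run of mistakes into one more such vector.

### 5.1 Obtuse Rank

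In this subsection the kernel is arbitrary, and $\boldsymbol\psi_t=y_t\boldsymbol\phi_t$ denotes the signed feature at round $t$.

**Definition 1.** *For $\varepsilon>0$, the obtuse rank $\omega_\varepsilon$ is the supremum of the lengths of sequences $\mathbf g_1,\dots,\mathbf g_m$ in $\operatorname{conv}\{\boldsymbol\psi_1,\dots,\boldsymbol\psi_T\}$ such that $\mathbf g_a^\top\mathbf g_b\le\varepsilon$ whenever $a\ne b$.*

Algorithm 1 maintains such a sequence, whose members we call *landmarks*. It searches for a good convex combination of the landmarks. When none remains, linear programming duality supplies the next landmark. Landmarks are stored as coefficient vectors on past examples, so only kernel values are needed.

**Algorithm 1** OLS: Online Landmark Sampling

> **Input:** tolerance $\varepsilon>0$.
>
> **Initialize:** after round 1, set $\mathbf g_1=\boldsymbol\psi_1$, $k=1$ and $\mathcal S=\emptyset$.
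>
> **For** $t=2,\dots,T$:
>
> 1. Let $\boldsymbol\alpha^t$ be the centroid of $P=\{\boldsymbol\alpha\in\Delta_k:\sum_a\alpha_a\mathbf g_a^\top\boldsymbol\psi_s\ge0\text{ for all }s\in\mathcal S\}$.
> 2. Predict the sign of $f_t=\sum_a\alpha^t_a\,\mathbf g_a^\top\boldsymbol\phi_t$ and receive $y_t$. If $y_tf_t>0$, go to the next round.
> 3. Add $t$ to $\mathcal S$. Compute $\nu=\min_{\mathbf g}\max_{a\le k}\mathbf g_a^\top\mathbf g$, where $\mathbf g$ ranges over $\operatorname{conv}\{\boldsymbol\psi_s:s\in\mathcal S\}$.
> 4. If $\nu\le\varepsilon$, let $\mathbf g_{k+1}$ be a minimizer, increase $k$ by one, and empty $\mathcal S$.

**Theorem 3.** *Let $\rho\ge0$ satisfy $\boldsymbol\psi_s^\top\boldsymbol\psi_t\ge-\rho$ for all $s,t$. Then Algorithm 1 creates at most $\omega_\varepsilon$ landmarks, and*

$$M\le\omega_\varepsilon+1.1\,\omega_\varepsilon^2\ln(1+\rho/\varepsilon).$$

*Proof.* By step 4, a new landmark has inner product at most $\varepsilon$ with every earlier one. Hence $k\le\omega_\varepsilon$ throughout. At most $\omega_\varepsilon$ rounds, including the first, create a landmark. Call the other mistakes *ordinary*, and consider those made while $k$ has a fixed value. Volumes below are $(k-1)$-dimensional.

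After an ordinary mistake we have $\nu>\varepsilon$. By the minimax theorem, some $\boldsymbol\alpha^*\in\Delta_k$ satisfies

$$\ell_s(\boldsymbol\alpha^*)>\varepsilon\quad\text{for all }s\in\mathcal S,\qquad\text{where }\ \ell_s(\boldsymbol\alpha)=\sum_a\alpha_a\mathbf g_a^\top\boldsymbol\psi_s .$$

Each $\ell_s$ is at least $-\rho$ on $\Delta_k$. Put $\eta=\varepsilon/(\varepsilon+\rho)$, so that $(1-\eta)\varepsilon-\eta\rho=0$. The updated polytope then contains $(1-\eta)\boldsymbol\alpha^*+\eta\Delta_k$, and

$$\operatorname{vol}(P)\ge\eta^{k-1}\operatorname{vol}(\Delta_k). \tag{5}$$

In particular, the centroid in step 1 is always defined.

At an ordinary mistake, $\ell_t(\boldsymbol\alpha^t)\le0<\ell_t(\boldsymbol\alpha^*)$. So $\ell_t$ is nonconstant on $\Delta_k$, and the halfspace $\{\ell_t\le0\}$ contains the centroid of the old polytope. By Grünbaum's theorem (1960), a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. Thus each ordinary mistake multiplies $\operatorname{vol}(P)$ by at most $1-1/e$.

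If $j$ ordinary mistakes occur at this value of $k$, then (5) gives $(1-1/e)^j\ge\eta^{k-1}$. Hence

$$j\le2.2\,(k-1)\ln(1+\rho/\varepsilon).$$

Summing over $k\le\omega_\varepsilon$ completes the proof. $\square$

**Remark:** Step 3 solves a matrix game with $k$ rows, so it has a minimizer supported on at most $k$ examples. With this choice, the predictor never has more than $\omega_\varepsilon^2$ support vectors.

**Remark:** For polynomial running time, replace the centroid by the query point of Vaidya's (1996) method. Given a separation oracle for a convex subset of $[-1,1]^d$ that contains a ball of radius $\eta'$, this deterministic method finds a point of the set within $\mathcal O(d\log(2d/\eta'))$ queries. It uses polynomially many arithmetic operations per query.

Use the coordinates $\alpha_1,\dots,\alpha_{k-1}$. Answer a query outside $\Delta_k$ with a violated facet, and answer a query inside with the next mistake. Until the next landmark is created, the proof of (5) shows that a ball of radius $\eta/(2k)$ satisfies all the answers. The bound becomes $\mathcal O\big(\omega_\varepsilon^2\log(2\omega_\varepsilon(1+\rho/\varepsilon))\big)$.

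### 5.2 Mistake Bound on Graphs

We return to the Laplacian kernel. Let $\mathcal N_B(\delta)$ be the least size of a set $X\subseteq B$ such that every vertex of $B$ is within resistance $\delta$ of a vertex of $X$. Define

$$\kappa=\min\Big\{r,\ \min_{\delta\ge0}\big[2\mathcal N_B(\delta)+\pi\Gamma\delta\big]\Big\}.$$

The second expression has the form of the Pounce bound, but only the boundary and the root have to be covered.

**Lemma 2.** *If $\varepsilon\le1/(2\Gamma)$, then $\omega_\varepsilon\le\kappa$.*

*Proof.* Take $\mathbf g_1,\dots,\mathbf g_m$ as in Definition 1, and set $\mathbf p_a=\boldsymbol\Pi\mathbf g_a$. Lemma 1 and (3) give $\mathbf u^\top\mathbf p_a=1$ and $\mathbf p_a^\top\mathbf p_b\le\varepsilon$ for $a\ne b$. For every $\mathbf c\in\mathbb R^m$,

$$\begin{aligned}\Big\|\sum_ac_a\mathbf p_a\Big\|^2&=\Big\|\sum_a|c_a|\mathbf p_a\Big\|^2-4\sum_{c_a>0>c_b}|c_a||c_b|\,\mathbf p_a^\top\mathbf p_b\\&\ge\frac{\|\mathbf c\|_1^2}{\Gamma}-\varepsilon\|\mathbf c\|_1^2\ \ge\ \frac{\|\mathbf c\|_1^2}{2\Gamma}.\end{aligned} \tag{6}$$

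Here we bounded the first term by Cauchy–Schwarz against $\mathbf u$, and the second by $4xy\le(x+y)^2$. So the $\mathbf p_a$ are linearly independent, and $m\le|B|\le r$.

For the other bound, let $X$ be a cover of size $d=\mathcal N_B(\delta)$. We may assume $m>d$. Let $\mathbf q_a$ be the component of $\mathbf p_a$ orthogonal to $U=\operatorname{span}\{\boldsymbol\phi_x:x\in X\}$. Since $\|\boldsymbol\phi_i-\boldsymbol\phi_j\|^2=R(i,j)$, each $\boldsymbol\psi_x$ with $x\in B$ is within distance $\sqrt\delta$ of $U$. Lemma 1 and convexity give $\|\mathbf q_a\|^2\le\delta$.

Let $\mathbf J$ be the orthogonal projection of $\mathbb R^m$ onto $\{\mathbf c:\sum_ac_a(\mathbf p_a-\mathbf q_a)=\mathbf 0\}$. Its trace is at least $m-d$, and $0\le J_{aa}\le1$. For $\mathbf c=\mathbf J\boldsymbol\xi$ with $\boldsymbol\xi$ standard Gaussian,

$$\mathbb E\Big\|\sum_ac_a\mathbf p_a\Big\|^2=\mathbb E\Big\|\sum_ac_a\mathbf q_a\Big\|^2\le\sum_a\|\mathbf q_a\|^2\le m\delta,$$

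$$\mathbb E\|\mathbf c\|_1=\sqrt{2/\pi}\,\sum_a\sqrt{J_{aa}}\ \ge\ \sqrt{2/\pi}\,(m-d).$$

Taking expectations in (6) and using Jensen's inequality gives $(m-d)^2\le\pi\Gamma\delta m$. Hence $m\le2d+\pi\Gamma\delta$. $\square$

**Theorem 4.** *For every connected weighted graph, every labeling and every order of arrival, Algorithm 1 with $\varepsilon\le1/(2\Gamma)$ satisfies*

$$M\le\kappa+1.1\,\kappa^2\ln\Big(1+\frac{1+R_B}{\varepsilon}\Big),$$

*and it predicts with at most $\kappa^2$ support vectors. On unweighted graphs, the choice $\varepsilon=1/(4n^2)$ gives $M=\mathcal O(\kappa^2\log n)$, hence $M=\mathcal O(r^2\log n)$. The last two bounds also hold for the polynomial-time version.*

*Proof.* By Lemma 1, $\boldsymbol\psi_i^\top\boldsymbol\psi_j\ge\mathbf z_i^\top\mathbf z_j\ge-(1+R_B)$. Apply Theorem 3 and its remarks with $\rho=1+R_B$, together with Lemma 2. In an unweighted graph, $\Gamma\le2n^2$, $R_B\le n-1$ and $\kappa\le n+1$. $\square$

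**Remark:** No parameter needs to be known. Use tolerance $1/k$ while there are $k$ landmarks. The landmarks of index at least $2\Gamma$ then have pairwise inner products at most $1/(2\Gamma)$, so $k\le2\Gamma+r$ by Lemma 2. On unweighted graphs with $\Phi\ge1$, the proof of Theorem 3 gives

$$M=\mathcal O\big(\Phi^2\log(1+\Phi+R_B)\big),$$

which involves neither $n$ nor $T$.

**Remark:** Yang and Li assume a kernel with unit diagonal, and the result survives this normalization. Let $R_{\max}=\max_vR(o,v)$, so that $1\le K_{vv}\le1+R_{\max}$. A convex combination of the vectors $\boldsymbol\psi_v/\sqrt{K_{vv}}$ equals $c\,\mathbf g$, where $\mathbf g$ is a convex combination of the $\boldsymbol\psi_v$ and $c\ge(1+R_{\max})^{-1/2}$. For $\varepsilon\le1/(2\Gamma(1+R_{\max}))$, the normalized kernel therefore has obtuse rank at most $\kappa$. Theorem 3 applies with $\rho=1$, and again gives $\mathcal O(\kappa^2\log n)$ on unweighted graphs.

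## 6 Comparison Results

We compare the bounds with the ridge-regression algorithms, examine their tightness, and show a limit of kernel access.

### 6.1 Ridge-Regression Baselines

The following example adapts the octopus graph of Herbster et al. (2008) to the normalized kernel. It covers the algorithms OKL, OKSG and AKSG of Yang and Li with unit weights $a_t$, for all values of their parameters $b$ and $h$. All three store the first example, because its score is zero.

**Proposition 1.** *For every $m\ge1$ there is an unweighted tree with $n\le16m^3$ and $\Phi=1$, and an order of arrival, with the following property. Any learner that predicts by ridge regression with the normalized kernel, on a subset of the past examples containing the first, makes at least $m$ mistakes. This holds for every regularizer $b\ge0$.*

*Proof.* Join the root to a hub, and attach $m$ paths of length $16m^2-2$ to the hub. Label the root $+1$ and all other vertices $-1$. Present the root and then the $m$ tips.

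Put $q=1/(4m)$ and $c=1+b$. The normalized kernel equals $q$ between the root and a tip, and $2q^2$ between distinct tips. If no tip is stored, a new tip has score $q/c>0$.

If $j\ge1$ tips are stored, the ridge coefficients are $\alpha$ on the root and $-\beta$ on each tip, where

$$c\alpha=1+jq\beta,\qquad \big(c+2(j-1)q^2-jq^2/c\big)\beta=1+q/c .$$

Since $q\le jq\le1/4$, we get $0<\beta\le4/(3c)$ and $\alpha\ge1/c$. A new tip has score $q(\alpha-2jq\beta)\ge q/(3c)>0$. So every tip is misclassified. $\square$

On the same kernel values, Algorithm 1 makes $\mathcal O(\log n)$ mistakes.

### 6.2 Tightness

The first bound is the standard one for thresholds. It shows that Theorem 2 is optimal up to a constant, and that the logarithm in Theorem 4 is necessary.

**Proposition 2.** *On a path with $T=qm$ vertices arriving in random order, there is a random labeling with $r\le4q$ such that every learner has $\mathbb E[M]\ge\frac q2\ln\frac{m+2}2$, even if it knows the graph.*

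*Proof.* Split the path into $q$ blocks of $m$ vertices. Label each block by an independent threshold, uniform among its $m+1$ positions. At most $2q-1$ edges are cut.

The first $j$ arrivals in a block divide its threshold positions into $j+1$ gaps, whose sizes form a uniformly random composition of $m+1$. Let $a$ and $a'$ be the sizes of the gaps beside the $j$th arrival. Thresholds in these two gaps give the same earlier labels and opposite new labels. So the mistake probability is at least $\mathbb E[\min(a,a')]/(m+1)$.

Given $a+a'=s$, the size $a$ is uniform on $\{1,\dots,s-1\}$, and the minimum has mean at least $s/4$. Also $\mathbb E[s]=2(m+1)/(j+1)$. The mistake probability is thus at least $1/(2(j+1))$. Sum over $j\le m$ and over the blocks. $\square$

For general kernels, the square in Theorem 3 cannot be removed.

**Proposition 3.** *For $m\ge13$ and $\varepsilon=m^{-14}$, there is a positive definite $m\times m$ kernel matrix with unit diagonal such that every labeling has $\omega_\varepsilon\le8\sqrt{m\ln m}$.*

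Since all labelings are allowed, every deterministic learner can be forced to make $m$ mistakes on this kernel. Theorem 3 gives $\mathcal O(m\log^2m)$.

*Proof.* Take $\mathbf I+m^{-10}\mathbf W$, where $\mathbf W$ is symmetric with zero diagonal and independent uniform signs above the diagonal. This matrix is positive definite. For a fixed labeling, the signed kernel is $\mathbf I+m^{-10}\mathbf W'$, with $\mathbf W'$ distributed as $\mathbf W$.

Suppose that $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_k\in\Delta_m$ are the coefficient vectors of a sequence as in Definition 1. For $a\ne b$,

$$\boldsymbol\lambda_a^\top\mathbf W'\boldsymbol\lambda_b\le m^{-4},\qquad \boldsymbol\lambda_a^\top\boldsymbol\lambda_b\le m^{-14}+m^{-10}<m^{-8}.$$

Round all entries down to multiples of $m^{-4}$, obtaining vectors $\boldsymbol\mu_a$. The second inequality makes their supports disjoint. Each has an entry of at least $1/(2m)$, so $k\le m$. Rounding moves each vector by at most $m^{-3}$ in $\ell_1$, so

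$$\boldsymbol\mu_a^\top\mathbf W'\boldsymbol\mu_b\le3m^{-3}<\frac1{4m^2}\qquad(a\ne b). \tag{7}$$

There are at most $(1+km^4)^m\le m^{6m}$ such rounded sequences. Fix one. The left sides of (7) for $a<b$ use disjoint entries of $\mathbf W'$, so they are independent. Each violates (7) with probability at least $1/4$: it suffices that its largest term is positive and the sum of the others is nonnegative.

The probability that some labeling admits a sequence of length $k$ is therefore at most $2^mm^{6m}(3/4)^{k(k-1)/2}$. This is less than one for $k=\lceil8\sqrt{m\ln m}\rceil$. $\square$

### 6.3 What the Kernel Hides

Let $\Phi_R=\sum w_{ij}R(i,j)$, summed over the cut edges, where $w_{ij}$ is the edge weight. When the weights are polynomially related, a learner that knows the graph achieves $\mathcal O(\Phi_R\log n)$ expected mistakes (Cesa-Bianchi et al., 2013). No kernel learner has a comparable guarantee, so $\kappa$ cannot be replaced by $\Phi_R$ in Theorem 4.

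**Proposition 4.** *For every $m\ge2$ and every kernel learner, there is a labeled graph with $m+2$ vertices, weights in $[1/(2m^2),2m^2]$ and $\Phi_R<2$ on which $\mathbb E[M]\ge m/2$.*

*Proof.* Give $m$ terminals independent uniform labels, with class sizes $m_+$ and $m_-$. Add one hub for each label, and join each terminal to its hub by a unit edge. Join the hubs by an edge of weight $w=2m^2$.

Eliminating the hubs by a Schur complement preserves the resistances among terminals. Put $D=m_+m_-+wm$. The elimination induces weight $(w+m_-)/D$ between positive terminals, $(w+m_+)/D$ between negative terminals, and $w/D$ across the classes. All three values lie in $[\frac1m-\frac1{4w},\frac1m+\frac1w]$.

Now add a direct edge between each pair of terminals, bringing its total weight to $c=\frac1m+\frac2w$. The added weights lie in $[\frac1w,\frac9{4w}]$. Every resistance between terminals is then $2/(mc)\le2$, whatever the labels. When the terminals arrive, the learner errs on each with probability $1/2$.

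The hub edge contributes at most $1$ to $\Phi_R$. The other cut edges contribute at most $\frac{m^2}4\cdot\frac9{4w}\cdot2<1$. Averaging over the labels gives the required graph. $\square$

## 7 Conclusion

The polynomial mistake bounds of Laplacian kernel methods come from the algorithms and are not forced by the information in the kernel. The signed kernel dominates a kernel of rank at most $r$. This gives $r$ support vectors for any sample, the optimal rate $r\log(eT/r)$ on shuffled streams, and $\mathcal O(r^2\log n)$ mistakes in polynomial time on arbitrary streams in unweighted graphs.

Two questions remain open. The first is whether a kernel learner can achieve $\mathcal O(r\log n)$ in adversarial order. By Proposition 3, a proof would have to use more than the obtuse rank. The second is whether the rate of Theorem 2 can be attained in polynomial time.
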